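# Phase Diffusion Breaks Floquet Equivalence: Identifiability and Record Length for Parametric Excitation in Noise-Driven Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floquet's theorem converts a linear system with periodic coefficients into a constant one with periodic forcing and measurement. Under exactly periodic modulation, data therefore cannot show whether a system is parametrically excited or only periodically observed. We show that diffusion of the phase removes this ambiguity, and we find how long a record is needed. The setting is a stable finite-dimensional linear system with Gaussian forcing and sensor noise. Its coefficients depend smoothly on an independent Brownian phase of known mean frequency and quality factor $Q$. For every finite $Q$, a record with a noisy phase reference determines the coefficient matrix of a minimal, unaliased system up to a constant similarity, and hence its multipliers at all modulation frequencies. The record lengths are found as $Q\to\infty$, at Diophantine frequencies, for systems whose Floquet modes are visible and have distinct sidebands. Without a reference, order $Q^{3/2}$ samples are necessary and sufficient to tell a parametric system from its constant equivalent, provided the phase affects the output and some Floquet exponent has a frequency derivative outside $\mathrm i\mathbb Z$. One scalar sensor can suffice. With a reference, systems related by a non-constant Floquet transformation need order $Q$, $Q^{3/2}$, or $Q^2$ samples, and we determine which.

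## 1. Introduction

An oscillation seen in measurements of a flow can play two different parts. It may modulate the coefficients that govern another motion, as the moving pivot does for a pendulum, and it can then destabilize that motion. Or it may only carry a structure past the sensors. Shifting its frequency can change the stability margin in the first case, but not in the second.

Building on dynamic mode decomposition (DMD) [3], Quinlan [1] gave conditions under which period-sampled snapshots return the Floquet multipliers. He also identified a limit on every such method. Floquet's theorem exchanges periodic dynamics for periodic observation without altering the snapshots, so the choice between them has to be made on physical grounds [1, §§2.2, 6.2]. This choice is central to his companion study [2], which suggests that helical vortices excite a combustion instability parametrically.

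The exchange requires exact periodicity, whereas the vortices in that experiment are narrowband [1, §7.2]. Their phase wanders, so the system is continually tried at slightly different frequencies. The question addressed here is whether the outcome of these trials can be read from one noisy record, when the phase is itself hidden.

We answer it for stable linear systems with Gaussian noise and an independent Brownian phase. The mean frequency and the quality factor $Q$ are treated as known. The contributions are the following.

(i) *Identifiability* (Section 3.1). With a noisy phase reference and any finite $Q$, the law of the record determines the coefficient matrix of a minimal, unaliased system up to a constant change of coordinates.

(ii) *An estimator of the response to detuning* (Section 3.2). At a Diophantine frequency, and if the phase affects the output, frequency derivatives of output statistics can be estimated at a single operating point with error $O(Q^{-1/4}+Q^{3/4}N^{-1/2})$ from $N$ samples.

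(iii) *A three-halves law* (Section 3.3). Without an exact reference, no test separates Floquet-equivalent systems from $o(Q^{3/2})$ samples. Under explicit nondegeneracy conditions, the estimator in (ii) detects parametric excitation from $O(Q^{3/2})$ samples with no reference.

(iv) *Classification with a reference* (Section 3.4). At a Diophantine frequency, and for visible modes with distinct sidebands, every non-constant Floquet transformation is detectable. The optimal record length has order $Q$, $Q^{3/2}$, or $Q^2$.

Appendix A contains the formal statements and their proofs.

## 2. Systems with a diffusing phase and their sampled data

### 2.1. The model

Take the sampling interval as the unit of time. The phase of the modulation, or *clock*, is
$$
\theta_t=\theta_0+\omega t+\varepsilon W_t, \tag{2.1}
$$
where $\omega>0$, $\theta_0$ is uniform, and $W$ is a two-sided standard Brownian motion. Phases are read modulo $2\pi$. The spectral line of $e^{\mathrm i\theta_t}$ has full width $\varepsilon^2$, so $Q=\omega/\varepsilon^2$. The clock is *perfect* if $\varepsilon=0$.

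A *system* $\mathcal S$ generates a state $x_t\in\mathbb R^n$ and snapshots $\nu_k\in\mathbb R^m$ by
$$
dx_t=A(\theta_t)x_t\,dt+B(\theta_t)\,dU_t,\qquad
\nu_k=b(\theta_k)+C(\theta_k)x_k+\eta_k. \tag{2.2}
$$
The coefficients and the base state $b$ are real, $C^\infty$, and $2\pi$-periodic. The forcing $U$ is a standard vector Brownian motion, and the $\eta_k$ are independent centered Gaussian vectors with covariance $\Gamma>0$. All sources of randomness are independent. We call the system *observational* if $A$ is constant, and *parametric* otherwise.

Let $\Phi(t,s)$ be the state-transition matrix of $\dot x=A(\theta_t)x$. We use the stationary solution $x_t=\int_{-\infty}^t\Phi(t,s)B(\theta_s)\,dU_s$ and assume that it has finite variance. This holds for small $\varepsilon$ if the system is *stable at $\omega$*, meaning that its multipliers under the perfect clock lie inside the unit circle (Lemma A.2). Given the path of the clock, the snapshots are Gaussian, with means $b(\theta_k)$ and covariances $K_{kk'}+\Gamma\delta_{kk'}$, where for $k\ge k'$
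$$
K_{kk'}=\int_{-\infty}^{k'}C(\theta_k)\Phi(k,s)B(\theta_s)B(\theta_s)^\top\Phi(k',s)^\top C(\theta_{k'})^\top ds. \tag{2.3}
$$

A *blind record* consists of $\nu_1,\dots,\nu_N$. A *record with a reference* also contains
$$
r_k=e^{\mathrm i\theta_k}+\sigma\xi_k,
$$
with independent standard circular complex Gaussian $\xi_k$. The reference is *exact* if $\sigma=0$ and *noisy* if $\sigma>0$.

### 2.2. Floquet equivalence

Two systems with the same $b$ and $\Gamma$ are *Floquet equivalent at $\omega$* if
$$
A^1=PA^0P^{-1}+\omega P'P^{-1},\qquad B^1=PB^0,\qquad C^1=C^0P^{-1} \tag{2.4}
$$
for a real, smooth, invertible, $2\pi$-periodic $P$. By Floquet's theorem every system is equivalent to an observational one, after $\theta/2$ has been taken as the phase if necessary. A reference always refers to the phase in which all the coefficients are $2\pi$-periodic.

Along a piecewise smooth path of the clock, the variable $z=P(\theta)^{-1}x^1$ obeys
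$$
dz=\bigl[A^0-(\dot\theta-\omega)P^{-1}P'\bigr]z\,dt+B^0\,dU. \tag{2.5}
$$
The two systems thus give identical records when $\dot\theta=\omega$. The extra term in (2.5) is the source of everything that follows.

### 2.3. The comb of the autocovariance

Write $\hat f_j$ for the Fourier coefficients of a periodic function $f$, and $\langle f\rangle=\hat f_0$. Set
$$
G(\varphi)=\mathbb E[x_0x_0^\top\mid\theta_0=\varphi]\,C(\varphi)^\top.
$$
For $h\ge0$, let $\bar K_h(\varphi,\omega)$ be $K_{0,-h}$ for the perfect clock $\theta_t=\varphi+\omega t$. The clock is *visible* if $b$ or some $\bar K_h$ depends on $\varphi$.

Suppose that the clock is perfect and the multipliers are distinct. Then $\Phi(t,s)=P_0(\theta_t)e^{(t-s)\operatorname{diag}(\rho_l)}P_0(\theta_s)^{-1}$, where $P_0$ and the Floquet exponents $\rho_l$ depend smoothly on $\omega$. Let $\psi_l$ be the columns of $CP_0$ and $g_l$ the rows of $P_0^{-1}G$. The autocovariance $\gamma_h=\mathbb E\,\nu_h\nu_0^\top$ is, for $h\ge1$,
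$$
\gamma_h(\omega)=\sum_j\hat b_j\hat b_j^{*}e^{\mathrm ij\omega h}
+\sum_{l=1}^n\sum_j\hat\psi_{l,j}\,\hat g_{l,-j}\,\beta_{l,j}^{\,h},
\qquad \beta_{l,j}=e^{\rho_l+\mathrm ij\omega}. \tag{2.6}
$$
The $\beta_{l,j}$ are the teeth of the comb of [1, §4]. We say that the system has a *full comb* if they are pairwise distinct and every $l$ has a tooth with a non-zero coefficient in (2.6).

The frequency is *Diophantine* if $|e^{\mathrm ij\omega}-1|\ge c|j|^{-\kappa}$ for some $c,\kappa>0$ and all $j\ne0$. Almost every frequency is Diophantine.

## 3. What one record determines, and how long it must be

### 3.1. Identifiability

Call a subspace *invariant* if every $A(\varphi)$ maps it into itself. A system is *minimal* if no proper invariant subspace contains the ranges of all $G(\varphi)$, and no non-zero invariant subspace lies in the kernels of all $C(\varphi)$. It is *unaliased* if the eigenvalues of $\hat A_0$ have imaginary parts in $(-\pi,\pi)$. Theorem A.1 gives the following.

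> *For every $\varepsilon>0$, the law of a record with a reference determines $A(\cdot)$, among minimal unaliased systems, up to one constant similarity. If such a system is parametric, no observational system of any dimension has the same law.*

For $\varepsilon>0$ the record is ergodic, so one infinite record determines its law. It then determines the Lyapunov exponents under the actual clock, and the Floquet multipliers at every modulation frequency. This includes frequencies at which the system would be unstable.

### 3.2. Estimating the response to detuning

A *local statistic* $F$ is a polynomial in finitely many consecutive samples, which may include $r_k$ and $\bar r_k$ when there is a reference. Let $F_k$ be its translate that ends at time $k$, and let $f(\varphi,\omega)$ be its mean under a perfect clock with $\theta_k=\varphi$. For example, if $F_k$ is an entry of $\nu_k\nu_{k-h}^\top$, then $\hat f_0$ is that entry of $\gamma_h$.

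We estimate $\partial_\omega\hat f_0$, for real $F$, by correlating $F$ with the local frequency. That frequency is read from a *probe*: a local statistic $R$ whose perfect-clock mean has a harmonic $q\ne0$ with coefficient $R_*\ne0$. A visible clock supplies a probe of degree at most two. The steps are as follows.

(i) Set $\tau=\lceil1/\varepsilon\rceil$. Fix a non-zero, non-negative $\chi\in C_c^\infty(1,2)$, and let the weights $\chi_k$ be proportional to $\chi(k/\tau)$, with sum one.

(ii) Cut the record into cells of length $2\tau$. In cell $s=0,1,\dots$ form the demodulated averages
$$
F_s^{(q)}=\sum_k\chi_{k-2s\tau}\,e^{-\mathrm iq\omega k}F_k,
$$
and likewise for $R$.

(iii) For the $M=\lfloor N/8\tau\rfloor$ values $s=0,4,8,\dots$, compute
$$
X_s=\operatorname{Im}\Bigl(R_{s+2}^{(q)}\,\overline{R_s^{(q)}}\Bigr)\bigl(F_{s+1}^{(0)}-F_{s+3}^{(0)}\bigr),
\qquad
\Theta=\frac1{q\varepsilon^2M}\sum_sX_s. \tag{3.1}
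$$

The first factor of $X_s$ measures the phase gained across cell $s+1$, and cell $s+3$ supplies a baseline. At a Diophantine frequency, $\Theta$ estimates $|R_*|^2\partial_\omega\hat f_0$ with error $O(\varepsilon^{1/2}+(N\varepsilon^3)^{-1/2})$ (Proposition A.5).

### 3.3. The three-halves law

The exponents of an observational system are $\lambda+\mathrm ij\omega$, with $\lambda$ a fixed eigenvalue. Their frequency derivatives therefore lie in $\mathrm i\mathbb Z$. Any other value, such as a growth rate with non-zero derivative, is a mark of parametric excitation. Theorem A.7 says how much data it takes to see it.

> *Let a system be stable at a Diophantine frequency, with a full comb, a visible clock, and $d\rho_l/d\omega\notin\mathrm i\mathbb Z$ for some $l$. As $Q\to\infty$, a blind record of order $Q^{3/2}$ samples is necessary and sufficient to tell it from an observational equivalent. The same order suffices against any compact family of stable observational systems of no greater dimension.*

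A rough count explains the exponent. Over $\tau$ samples the phase wanders by $\varepsilon\tau^{1/2}$ and can be measured to $\tau^{-1/2}$, so the wandering first becomes visible at $\tau=1/\varepsilon$. The mean frequency over such a stretch is off by $\varepsilon^{3/2}$. This shifts a statistic by the same order, against a sampling error of $\varepsilon^{1/2}$. Hence $\varepsilon^{-2}$ stretches are needed, or $\varepsilon^{-3}$ samples.

The long window matters. The mean of any fixed local statistic differs between equivalent systems by only $O(\varepsilon^2)$ (Lemma A.2). This includes the lagged products from which DMD with a fixed delay window is built.

### 3.4. Records with a reference

For two equivalent systems, define the difference of their responses to detuning,
$$
V_h(\varphi)=\partial_\omega\bigl(\bar K_h^1-\bar K_h^0\bigr)(\varphi,\omega),\qquad h\ge0,
$$
with the coefficients of both held fixed. Suppose that they are stable at a Diophantine frequency, that the comb is full, and that $P$ is not constant. Theorem A.8 gives the optimal record lengths.

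| Reference | Responses to detuning | Order of the record length |
|---|---|---|
| exact | arbitrary | $Q$ |
| noisy | some $V_h\not\equiv0$ | $Q^{3/2}$ |
| noisy | all $V_h\equiv0$ | $Q^2$ |

## 4. Relation to realization theory and other methods

*Periodic systems.* With a perfect clock, a periodic system is determined at best up to periodic changes of coordinates [4]. The conclusion of [1] is correct in that setting, and our lower bounds show how it is approached as the line narrows.

*Parameter-varying systems.* The closest antecedent of Theorem A.1 is the theorem of Petreczky, Tóth, and Mercère [5]: minimal systems with affine dependence on a scheduling signal, and with the same input–output map, differ by a constant similarity. That map specifies the response to every scheduling path. Stochastic discrete-time realizations are studied in [6], and noisy scheduling measurements in [7]. Here the forcing is unobserved, and the phase is unknown between samples, so even an exact reference does not fix the one-step transition matrix. The new step is to recover the continuous-time coefficients from the averaged one-step operator. The last step of our proof is the standard realization argument.

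*Irregular cycles.* That speed variations separate angle-locked from time-locked behavior is a familiar idea in the analysis of rotating machines [8]. Gardner [9] infers a time warp from data in order to restore cyclostationarity. Maizelis, Roukes, and Dykman [10] use powers of a complex amplitude to remove additive noise, as we do with the reference. We know of no earlier determination of the record lengths found here.

*Hidden diffusions.* The time scale on which diffusion balances sensor noise also governs the rates of Gloter and Jacod [11]. Gaussian integration by parts was used to represent likelihood derivatives by Gobet [12]. Our lower bound applies it only to the rapid fluctuations of the clock.

## 5. Two exactly solvable examples

### 5.1. Parametric resonance seen by one sensor

Let $J$ generate the rotations of the plane, and take
$$
A(\theta)=e^{\theta J}A_*e^{-\theta J},\qquad A_*=-\zeta I+a\operatorname{diag}(1,-1)+\Omega J,
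$$
with $B=I$, $C=(1,0)$, and $b=0$. This is the rotating-wave form of the damped Mathieu equation. With $P=e^{\theta J}$ it is equivalent to the constant system $A^0=A_*-\omega J$ seen by a rotating sensor, as in [1, §6]. Its exponents are
$$
\rho_\pm=-\zeta\pm\sqrt{a^2-(\Omega-\omega)^2}.
$$

Suppose that $0<|\Omega-\omega|<a$, that $\rho_+<0$, and that $\omega$ is Diophantine. Then the teeth are distinct, and $d\rho_+/d\omega$ is real and non-zero. Let $\Sigma>0$ be the stationary covariance in the rotating frame, and put $Y_h=e^{hA^0}\Sigma e^{h\omega J}$. Then
$$
\bar K_h=Ce^{\varphi J}Y_he^{-\varphi J}C^\top,\qquad \gamma_h=\tfrac12\operatorname{tr}Y_h.
$$
Each spectral component of $e^{hA^0}\Sigma$ is a real rank-one matrix $e^{\rho_\pm h}yz^\top$, and $z^\top e^{h\omega J}y$ does not vanish for all $h$. The comb is therefore full. If $\bar K_h$ were independent of $\varphi$, the two singular values of $Y_h$ would be equal, which is false for large $h$. The clock is therefore visible, and the three-halves law applies.

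If $a>\zeta$, moving the modulation frequency to $\Omega$ makes the parametric system unstable. Its observational equivalent stays stable at every frequency.

### 5.2. A modulation with no first-order response

Let $A^0$ be a $4\times4$ companion matrix with distinct negative eigenvalues, with $B^0=(0,0,0,1)^\top$ and $C^0=(1,0,0,0)$. The output is a fourth-order autoregression whose autocovariance contains all four exponentials, so the comb is full at Diophantine $\omega$. Put $Y=B^0C^0$ and
$$
P(\varphi)=I+\omega\cos\varphi\,Y-\sin\varphi\,[A^0,Y].
$$
Since $C^0(A^0)^jB^0=0$ for $j\le2$, every product of two factors from $\{Y,[A^0,Y]\}$ vanishes. Thus $P$ is invertible and $P^{-1}P'=P'$. Along the perfect clock,
$$
\int_s^te^{(t-u)A^0}P'(\theta_u)e^{(u-s)A^0}du=\cos\theta_t\,Ye^{(t-s)A^0}-\cos\theta_s\,e^{(t-s)A^0}Y.
$$
This vanishes between $C^0$ and $B^0$. By (2.5) and (2.3), every $V_h$ is zero. The last row of the table therefore occurs.

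## 6. Conclusions

The equivalence of periodic dynamics and periodic observation depends on a perfect clock. For the systems studied here, phase diffusion selects a preferred frame, and a record with a phase reference determines the minimal unaliased dynamics in that frame. Under the conditions of Theorem A.7, parametric excitation can be detected without a reference, at an optimal cost of order $Q^{3/2}$ samples. A narrower line makes the decision harder.

The record lengths are asymptotic, with constants that depend on the system. The tests use $\omega$ and $\varepsilon$, and they exclude commensurate sampling. We have not proved identifiability of all of $A(\cdot)$ from a blind record. Nonlinear saturation, and a clock that responds to the state, are outside the model; both would have to be examined before drawing a conclusion about the combustor of [2].

## Appendix A. Formal statements and proofs

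Constants in $\lesssim$ and $O(\cdot)$, and small constants $c>0$, may depend on the systems, the statistics, $\omega$, and $\sigma$. From Section A.2 on, they do not depend on $\varepsilon$, $N$, $\tau$, or the time indices. For random variables, $O(\cdot)$ refers to any fixed $L^p$ norm, for $\varepsilon$ small enough depending on $p$. The upper estimates are uniform over compact families of stable systems, with the $C^\infty$ topology on the coefficients.

### A.1. Identifiability

The first theorem says that a diffusing clock leaves only constant changes of coordinates undetermined.

**Theorem A.1 (rigidity).** *Fix $\omega,\varepsilon>0$ and $\sigma\ge0$. Suppose that two systems have stationary solutions of finite variance, and that their infinite records with a reference have the same law. Let $\mathcal S^1$ be minimal and unaliased.*

*(a) If $\mathcal S^0$ is observational, so is $\mathcal S^1$.*

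*(b) If $\mathcal S^0$ is minimal and unaliased, there is a constant invertible $S$ with $A^1=SA^0S^{-1}$, $C^1=C^0S^{-1}$, and $G^1=SG^0$.*

*Idea of the proof.* The moments of the record are matrix elements of words in two operators: multiplication by $e^{\mathrm i\varphi}$, and the averaged one-step propagator. Diffusion separates the high harmonics in the spectrum of the propagator. The corresponding spectral projectors reveal the Fourier coefficients of $A$.

*Proof. Step 1: moments.* Put $r^{[j]}=r^j$ for $j\ge0$ and $r^{[j]}=\bar r^{\,|j|}$ for $j<0$. Positive powers of $\xi_k$ have mean zero, so $\mathbb E[r_k^{[j]}\mid\theta]=e^{\mathrm ij\theta_k}$. The law therefore determines $b$ and, for $h\ge1$, the moments
$$
\mathbb E\Bigl[(\nu_h-b(\theta_h))(\nu_0-b(\theta_0))^\top\prod_{k=0}^he^{\mathrm ij_k\theta_k}\Bigr]
=\bigl\langle C\,\mathsf M^{j_h}\mathsf T\,\mathsf M^{j_{h-1}}\cdots\mathsf T\,\mathsf M^{j_0}G\bigr\rangle. \tag{A.1}
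$$
The identity is the Markov property. Here $\mathsf M$ is multiplication by $e^{\mathrm i\varphi}$ on vector-valued $L^2$ functions of the phase, and $\mathsf Tv(\varphi)=\mathbb E[\Phi(1,0)v(\theta_0)\mid\theta_1=\varphi]$. By the Feynman–Kac formula,
$$
\mathsf T=e^{\mathsf L},\qquad \mathsf L=\mathsf L_0+A,\qquad \mathsf L_0=\tfrac12\varepsilon^2\partial_\varphi^2-\omega\partial_\varphi.
$$
The function $G$ is bounded, because $\Phi(1,s)$ is bounded for $0\le s\le1$ and the clock has a bounded one-step transition density.

Now let $A=A^0\oplus A^1$, let $C=(C^0,-C^1)$, and let $G$ be the stack of $G^0$ and $G^1$. Let $\mathfrak A$ be the closure, in the strong operator topology, of the span of the words in $\mathsf T$ and $\mathsf M^{\pm1}$ that contain $\mathsf T$. It is an algebra, and it is stable under multiplication by $\mathsf M^{\pm1}$. By (A.1),
$$
\langle C\,\mathsf XG\rangle=0\qquad\text{for all }\mathsf X\in\mathfrak A. \tag{A.2}
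$$

*Step 2: high harmonics.* Let $\mathsf E_j$ project onto harmonic $j$. On its range the normal operator $\mathsf L_0$ equals $\lambda_j=-\varepsilon^2j^2/2-\mathrm i\omega j$. With $\delta=\min(\varepsilon^2/4,\omega)$, all other eigenvalues are at distance at least $2\delta|j|$ from $\lambda_j$. On the circle $|z-\lambda_j|=\delta|j|$, for large $|j|$, we thus have
$$
(z-\mathsf L)^{-1}=(z-\mathsf L_0)^{-1}+(z-\mathsf L_0)^{-1}A(z-\mathsf L_0)^{-1}+O(|j|^{-3}).
$$
Let $\Pi_j$ be the spectral projector of $\mathsf L$ for that circle. Integrating against $1$ and against $z-\lambda_j$ gives
$$
\Pi_j=\mathsf E_j+\sum_{j'\ne j}\frac{\mathsf E_{j'}A\mathsf E_j+\mathsf E_jA\mathsf E_{j'}}{\lambda_j-\lambda_{j'}}+O(j^{-2}),
\qquad
(\mathsf L-\lambda_j)\Pi_j=\hat A_0\mathsf E_j+O(|j|^{-1}). \tag{A.3}
$$
The sum has norm $O(|j|^{-1})$. Exponentiating the second relation gives
$$
\mathsf T\Pi_j=e^{\lambda_j}\bigl(e^{\hat A_0}\mathsf E_j+O(|j|^{-1})\bigr). \tag{A.4}
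$$

The semigroup $e^{t\mathsf L}$ is compact, so the non-zero spectrum of $\mathsf T$ is the exponential of that of $\mathsf L$ [13, Ch. IV]. The same holds on the range and the kernel of each spectral projector. Every eigenvalue of $\mathsf L$ lies within $\|A\|_\infty$ of some $\lambda_j$. Hence, for large $j$, the operator $\mathsf Q_j=\Pi_j+\Pi_{-j}$ is the spectral projector of $\mathsf T$ for the annulus $\bigl|\log|z|+\varepsilon^2j^2/2\bigr|\le\|A\|_\infty$.

Cover the spectrum of $\mathsf T$ by finitely many disjoint closed disks, one centered at zero, that separate the eigenvalues in this annulus from the rest. By Runge's theorem, $\mathsf Q_j$ is a norm limit of polynomials in $\mathsf T$ without constant term. Thus $\mathsf Q_j\in\mathfrak A$.

*Step 3: the coefficients.* As $j\to\infty$,
$$
\mathsf M^{-j}\mathsf Q_j\mathsf M^j=\mathsf E_0+\mathsf E_{-2j}+O(1/j)\longrightarrow\mathsf E_0
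$$
strongly. Hence every $\mathsf E_j$ belongs to $\mathfrak A$. For $q\ne0$, (A.3) and (A.4) give the norm limits
$$
(\lambda_j-\lambda_{j+q})\,\mathsf M^{-j-q}\mathsf E_{j+q}\mathsf Q_j\mathsf E_j\mathsf M^j\to\hat A_q\mathsf E_0,
\qquad
e^{-\lambda_j}\mathsf M^{-j}\mathsf E_j\mathsf T\mathsf Q_j\mathsf E_j\mathsf M^j\to e^{\hat A_0}\mathsf E_0.
$$
The second uses $|e^{\lambda_{-j}}|=|e^{\lambda_j}|$. Let $\mathfrak a$ be the matrix algebra generated by $I$, $e^{\hat A_0}$, and the $\hat A_q$ with $q\ne0$. For $Y\in\mathfrak a$, apply (A.2) to $\mathsf M^{-j}Y\mathsf E_0\mathsf M^{-j'}$. This gives $\hat C_jY\hat G_{j'}=0$ for all $j,j'$, that is,
$$
C(\varphi)\,Y\,G(\varphi')=0\qquad\text{for all }\varphi,\varphi'\text{ and }Y\in\mathfrak a. \tag{A.5}
$$

*Step 4: realization.* For an unaliased system, $\hat A_0$ is the principal logarithm of $e^{\hat A_0}$, and hence a polynomial in it. The second diagonal blocks of $\mathfrak a$ therefore include all products of the $A^1(\varphi)$.

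In case (a), $\hat A^0_q=0$ for $q\ne0$. Then (A.5) gives $C^1(\varphi)Y\hat A_q^1Y'G^1(\varphi')=0$ for all such products $Y,Y'$. Minimality forces $\hat A_q^1=0$.

In case (b), $\mathfrak a$ contains every $A(\varphi)$. By (A.5), every $C(\varphi)$ annihilates the smallest real invariant subspace that contains the ranges of all $G(\varphi')$. By minimality, that subspace projects onto each summand and meets each summand only in zero. It is the graph of the required $S$. ∎

### A.2. Dependence on the path of the clock

A stable system forgets the distant past of its clock. Write $D_v$ for the derivative with respect to the path $\theta$ in the direction of a continuous function $v$. Put
$$
w_k(u)=W_{k-u}-W_k,\qquad u\ge0.
$$
This is a Brownian motion, independent of $\theta_k$ and of the increments after time $k$.

**Lemma A.2 (fading memory).** *Let the system be stable at $\omega$, and let $\varepsilon$ be small.*

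*(a) We have $\Phi(t,s)=O(e^{-c(t-s)})$. For $k\ge k'$, each fixed $j\ge0$, and possibly random $v$,*
$$
\|D_v^jK_{kk'}\|_p\lesssim\int_{-\infty}^{k'}e^{-c(k-s)}\Bigl\|\sup_{[s,k]}|v|^j\Bigr\|_{2p}ds. \tag{A.6}
$$
*This also holds when the phase at one time is prescribed, and when the integral (2.3) is truncated.*

*(b) There are matrix-valued measures $\mu_h(\varphi;du)$ on $[0,\infty)$ such that*
$$
K_{k,k-h}=\bar K_h(\theta_k,\omega)+\varepsilon\int w_k(u)\,\mu_h(\theta_k;du)+O(\varepsilon^2e^{-ch}),
$$
*with $\int e^{cu}|\mu_h|(\varphi;du)\lesssim e^{-ch}$ and $\int u\,\mu_h(\varphi;du)=-\partial_\omega\bar K_h$.*

*(c) For a local statistic,*
$$
\mathbb E[F_k\mid\theta]=f(\theta_k,\omega)+\varepsilon\int w_k(u)\,\mu_F(\theta_k;du)+O(\varepsilon^2),
$$
*where $\mu_F$ has uniformly exponential tails and $\int u\,\mu_F=-\partial_\omega f$. In particular, $\mathbb EF=\hat f_0+O(\varepsilon^2)$.*

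*Proof.* Divide time into intervals of a fixed length over which the perfect-clock propagator has norm at most $e^{-1}$, whatever the initial phase. Let $o_i$ be the oscillation of $W$ on interval $i$. Consider any path for which $\theta_t-\omega t$ has oscillation at most $\varepsilon(1+o_i)$ on interval $i$, for every $i$. By Gronwall's inequality, its propagator over that interval has norm at most $\exp(-1+c_1\varepsilon(1+o_i))$, for a constant $c_1$.

Let $\Psi(t,s)$ be the product of these bounds over the intervals contained in $[s,t]$. The $o_i$ are independent and identically distributed, with all exponential moments, so $\Psi(t,s)=O(e^{-c(t-s)})$. Each factor is at least $e^{-1}$. Hence, for a partition of $[s,t]$ into a bounded number of pieces, the product of the norms of their propagators is $\lesssim\Psi(t,s)$.

By variation of constants, the $j$-th derivative of the integrand of (2.3) is therefore
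$$
\lesssim(1+k-s)^j\,\Psi(k,s)\Psi(k',s)\sup_{[s,k]}|v|^j.
$$
Hölder's inequality gives (a); note that $\Psi$ depends only on the increments of $W$.

The same majorant serves for all the paths $\theta_{k-u}=\theta_k-\omega u+\varepsilon'w_k(u)$ with $0\le\varepsilon'\le\varepsilon$. Taylor's formula in $\varepsilon'$ gives the expansion in (b). The first derivative at $\varepsilon'=0$ is integration against a measure, by the variation-of-constants formula. Its bound follows from (A.6) with $|v(k-u)|\le e^{cu}$, after decreasing $c$. Its first moment follows by taking $v(k-u)=-u$.

Finally, $\mathbb E[F_k\mid\theta]$ is a polynomial in finitely many conditional means and covariances, which gives (c). ∎

### A.3. Lower bounds

The next result limits every possible test. Let $d_N$ be the total variation distance between the laws of two records of length $N$. The two error probabilities of any test sum to at least $1-d_N$.

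**Theorem A.3 (distance between equivalent systems).** *Let $\mathcal S^0,\mathcal S^1$ be stable and Floquet equivalent at $\omega$. For small $\varepsilon$ and all $N$:*

*(a) $d_N^2\lesssim N\varepsilon^2$ with an exact reference;*

*(b) $d_N^2\lesssim N\varepsilon^3$ for a blind record or a noisy reference;*

*(c) $d_N^2\lesssim N\varepsilon^4$ in the setting of (b), if every $V_h$ vanishes.*

*Idea of the proof.* To first order, the difference of the covariances is linear in the fluctuations of the clock. The slow fluctuations are small. The rapid ones can be traded, by integration by parts, for a temporary displacement of the phase, which the sensor noise hides.

*Proof.* A noisy reference is a pair of extra real outputs, with base state $(\cos\theta,\sin\theta)$ and zero rows of $C$, so it needs no separate treatment.

Let $y$ be the whole vector of snapshots, and let $\Delta=K^1-K^0$ be the difference of its conditional covariance matrices. For $\lambda\in[0,1]$, let $p_\lambda(y\mid\theta)$ be the Gaussian density with mean $\bar y=(b(\theta_k))_k$ and covariance
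$$
\Sigma_\lambda=(1-\lambda)K^0+\lambda K^1+I\otimes\Gamma.
$$
With $\partial_\alpha=\partial/\partial y_\alpha$, it satisfies
$$
\partial_\lambda p_\lambda=\tfrac12\sum\Delta_{\alpha\alpha'}\partial_\alpha\partial_{\alpha'}p_\lambda,\qquad
D_vp_\lambda=-\sum D_v\bar y_\beta\,\partial_\beta p_\lambda+\tfrac12\sum (D_v\Sigma_\lambda)_{\beta\beta'}\partial_\beta\partial_{\beta'}p_\lambda. \tag{A.7}
$$
For a tensor $T$ of order $j\le4$ that does not depend on $y$, we have, with $|\cdot|_F$ the Frobenius norm,
$$
\int|T\cdot\partial^jp_\lambda|\,dy\le\sqrt{j!}\;\|\Gamma^{-1}\|^{j/2}\,|T|_F. \tag{A.8}
$$
To see this, standardize the Gaussian vector and use the Cauchy–Schwarz inequality and the orthogonality of Hermite polynomials.

The two systems have the same $\bar K_h$, so Lemma A.2(b) gives $\mathbb E|\Delta|_F^2\lesssim N\varepsilon^2$. By (A.7) and (A.8), the bound in (a) holds even if the whole path of the clock is revealed.

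For (b) and (c), fix $\tau\ge1$. Consider an entry $(\alpha,\alpha')$ whose two times are $k$ and $k-h$, with $h\ge0$. Let $\mu$ be the corresponding entry of $(\mu_h^1-\mu_h^0)(\theta_k;\cdot)$. Put $a=\int u\,\mu(du)$, which is an entry of $-V_h(\theta_k)$. Write
$$
\Delta_{\alpha\alpha'}=\varepsilon Z_{\alpha\alpha'}+2T^{(2)}_{\alpha\alpha'},\qquad
Z_{\alpha\alpha'}=\int w_k\,d\mu-\frac a\tau w_k(\tau).
$$
Then $2T^{(2)}_{\alpha\alpha'}=\varepsilon a\,w_k(\tau)/\tau+O(\varepsilon^2e^{-ch})$, and so
$$
\mathbb E|T^{(2)}|_F^2\lesssim N(\varepsilon^2/\tau+\varepsilon^4). \tag{A.9}
$$
The first term is absent in case (c).

Given $\theta_k$, the variable $Z_{\alpha\alpha'}$ is centered Gaussian. Define $v=v_{\alpha\alpha'}$ to be zero after time $k$, and for $u'\ge0$ set
$$
v(k-u')=\mathbb E[Z_{\alpha\alpha'}w_k(u')\mid\theta_k]
=a\,(1-u'/\tau)_+-\int(u-u')_+\,\mu(du).
$$
Then $v(k)=0$, and
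$$
|v(t)|\lesssim e^{-ch}\,e^{-c\operatorname{dist}(t,[k-\tau,k])}. \tag{A.10}
$$
Condition on $\theta_k$ and on the later increments, and integrate by parts in $w_k$. For each $y$ this gives
$$
\mathbb E\bigl[\varepsilon Z_{\alpha\alpha'}\,\partial_\alpha\partial_{\alpha'}p_\lambda\bigr]
=\varepsilon^2\,\mathbb E\bigl[\partial_\alpha\partial_{\alpha'}D_vp_\lambda\bigr].
$$
This is the derivative of the Cameron–Martin formula. The differentiation is justified because the $y$-derivatives of $p_\lambda$ are bounded, and the majorant in Lemma A.2 covers small shifts along the bounded function $v$.

By (A.7),
$$
\partial_\lambda\mathbb Ep_\lambda=\mathbb E\sum_{j=2}^4T^{(j)}\cdot\partial^jp_\lambda,
$$
where
$$
T^{(3)}_{\alpha\alpha'\beta}=-\tfrac12\varepsilon^2D_{v_{\alpha\alpha'}}\bar y_\beta,\qquad
T^{(4)}_{\alpha\alpha'\beta\beta'}=\tfrac14\varepsilon^2(D_{v_{\alpha\alpha'}}\Sigma_\lambda)_{\beta\beta'}.
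$$
Decrease the constant in (A.10) below that in (A.6). If $(\beta,\beta')$ has times $k'$ and $k'-h'$, these two bounds give
$$
\|T^{(4)}_{\alpha\alpha'\beta\beta'}\|_2\lesssim\varepsilon^2\,e^{-c(h+h')}\,e^{-c\operatorname{dist}(k',[k-\tau,k])}.
$$
The same bound without $h'$ holds for $T^{(3)}$. Summing the squares,
$$
\mathbb E|T^{(3)}|_F^2+\mathbb E|T^{(4)}|_F^2\lesssim N\varepsilon^4\tau.
$$
Combine this with (A.8) and (A.9), and integrate over $\lambda$:
$$
d_N^2\lesssim N\bigl(\varepsilon^2/\tau+\varepsilon^4\tau\bigr).
$$
The choice $\tau=1/\varepsilon$ proves (b). In case (c) the first term is absent, and we take $\tau=1$. ∎

### A.4. The estimator

The next lemma describes one cell of Section 3.2. Its last part says that the covariance between a statistic and the phase gained across the cell measures the response to detuning.

Let $\tau=\lceil1/\varepsilon\rceil$ and $\vartheta_s=\theta_{2s\tau}-2s\tau\omega$. Let $\mathcal F_s$ be generated by the clock, the forcing, and the sensor and reference noises up to time $2s\tau$.

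**Lemma A.4 (cell averages).** *Let the system be stable at a Diophantine frequency. For a local statistic $F$ and an integer $q$:*

*(a) $F_s^{(q)}=\hat f_qe^{\mathrm iq\vartheta_s}+O(\varepsilon^{1/2})$;*

*(b) $\mathbb E[F_s^{(q)}\mid\mathcal F_s]=\tilde f_qe^{\mathrm iq\vartheta_s}+O(\varepsilon^3)$, with constants $\tilde f_q=\hat f_q+O(\varepsilon^{1/2})$ and $\tilde f_0=\mathbb EF$;*

*(c) $\mathbb E\bigl[e^{\mathrm iq(\vartheta_{s+1}-\vartheta_s)}(F_s^{(0)}-\mathbb EF)\mid\mathcal F_s\bigr]=\mathrm iq\varepsilon^2\partial_\omega\hat f_0+O(\varepsilon^{5/2})$.*

*Proof.* By stationarity take $s=0$. Put $\ell=\lceil\sqrt\tau\rceil$. The third differences of $\chi_ke^{-\alpha(k-\ell)}$ are $O(\tau^{-4})$, uniformly in $\alpha\ge0$, because $k-\ell\ge\tau/2$ on their support. Three summations by parts and the Diophantine condition give
$$
\Bigl|\sum_k\chi_k\,e^{\mathrm ij\omega k-\alpha(k-\ell)}\Bigr|\lesssim|j|^{3\kappa}\varepsilon^3,\qquad j\ne0. \tag{A.11}
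$$

(a) Put $F_k^\circ=F_k-\mathbb E[F_k\mid\theta]$. Given the clock, this is a centered polynomial in Gaussian variables. In Wick's formula for a product of $p$ such factors or their conjugates, every factor must be linked to another by a covariance. By (A.6) and Hölder's inequality, the expectation of the product is $\lesssim e^{-cD}$, where
$$
D=\max_i\min_{i'\ne i}|k_i-k_{i'}|.
$$
For even $p$, the number of tuples in the cell with a given $D$ is $\lesssim\tau^{p/2}(1+D)^p$. Since $\chi_k\lesssim1/\tau$, the average of the $F_k^\circ$ is $O(\tau^{-1/2})$.

Within the cell, Lemma A.2(c) gives $\mathbb E[F_k\mid\theta]=f(\theta_0+\omega k,\omega)+O(\varepsilon^{1/2})$. Expand $f$ in its rapidly convergent Fourier series and use (A.11).

(b) Let $\tilde F_k$ be computed from the state restarted at zero at time $k-\ell$. By Lemma A.2(a), $F_k-\tilde F_k=O(e^{-c\ell})$, which is negligible. Define
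$$
H^q(\varphi)=\mathbb E\bigl[e^{-\mathrm iq\varepsilon w_k(\ell)}\tilde F_k\mid\theta_{k-\ell}=\varphi\bigr].
$$
This does not depend on $k$. By (A.6) with $v\equiv1$, each of its derivatives is bounded uniformly in $\varepsilon$, so its Fourier coefficients decay uniformly faster than any power. Now
$$
\mathbb E[\tilde F_k\mid\mathcal F_0]=\sum_j\hat H_j^0\,e^{\mathrm ij\theta_0}\,e^{(\mathrm ij\omega-j^2\varepsilon^2/2)(k-\ell)}.
$$
After demodulation and averaging, (A.11) bounds the total contribution of $j\ne q$ by $O(\varepsilon^3)$. The remaining term is a constant times $e^{\mathrm iq\theta_0}$. By (a), that constant is $\hat f_q+O(\varepsilon^{1/2})$. For $q=0$ it is $\mathbb E\tilde F_k=\mathbb EF+O(e^{-c\ell})$.

(c) Subtract a constant so that $\mathbb EF=0$. Splitting the increment of $W$ at the times $k-\ell$ and $k$ gives
$$
\mathbb E[e^{\mathrm iq\varepsilon W_{2\tau}}\tilde F_k\mid\mathcal F_0]
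=e^{-q^2\varepsilon^2(2\tau-k)/2}\sum_j\hat H_j^q\,e^{\mathrm ij\theta_0}\,e^{(\mathrm ij\omega-(j+q)^2\varepsilon^2/2)(k-\ell)}.
$$
The slowly varying prefactor can be absorbed into the weights in (A.11). The terms $j\ne0$ therefore contribute $O(\varepsilon^3)$ after averaging. The term $j=0$ is $(1+O(\varepsilon))\hat H_0^q$, and
$$
\hat H_0^q=\mathbb E\bigl[(e^{-\mathrm iq\varepsilon w_k(\ell)}-1)F_k\bigr]+O(e^{-c\ell}).
$$
Insert Lemma A.2(c). Here $\hat f_0=O(\varepsilon^2)$, while $f(\theta_k,\omega)-\hat f_0$ is centered and independent of $w_k$, and so contributes nothing. What remains is
$$
\hat H_0^q=-\mathrm iq\varepsilon^2\,\mathbb E\int\min(u,\ell)\,\mu_F(\theta_k;du)+O(\varepsilon^3\ell)
=\mathrm iq\varepsilon^2\partial_\omega\hat f_0+O(\varepsilon^{5/2}).\qquad∎
$$

**Proposition A.5 (accuracy of the estimator).** *Let the system be stable at a Diophantine frequency. Let $F$ be a real local statistic, let $q\ne0$, and let $R$ be any local statistic, with $q$-th perfect-clock harmonic $R_*$. For small $\varepsilon$ and $N\ge8\tau$,*
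$$
\bigl\|\Theta-|R_*|^2\partial_\omega\hat f_0\bigr\|_2\lesssim\varepsilon^{1/2}+(N\varepsilon^3)^{-1/2}.
$$

*Proof.* The phase gained across a cell is $O(\varepsilon^{1/2})$. By Lemma A.4(a), both factors of $X_s$ are then $O(\varepsilon^{1/2})$, so $X_s=O(\varepsilon)$.

We compute the conditional mean of $X_s$ from the last cell backward. Conditioning on $\mathcal F_{s+3}$ replaces $F_{s+3}^{(0)}$ by $\mathbb EF$. Conditioning on $\mathcal F_{s+2}$ replaces $R_{s+2}^{(q)}$ by $\tilde R_*e^{\mathrm iq\vartheta_{s+2}}$, where $\tilde R_*=R_*+O(\varepsilon^{1/2})$ is a constant. Both errors are $O(\varepsilon^3)$, by part (b). Parts (c) and (a) then give
$$
\mathbb E[X_s\mid\mathcal F_{s+1}]
=\operatorname{Im}\Bigl(\mathrm iq\varepsilon^2\,\partial_\omega\hat f_0\,\tilde R_*e^{\mathrm iq\vartheta_{s+1}}\overline{R_s^{(q)}}\Bigr)+O(\varepsilon^{5/2})
=q\varepsilon^2|R_*|^2\partial_\omega\hat f_0+O(\varepsilon^{5/2}).
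$$
The last expression also holds for $\mathbb E[X_s\mid\mathcal F_s]$.

The variables $X_s-\mathbb E[X_s\mid\mathcal F_s]$, $s=0,4,\dots$, are martingale differences. Their average has $L^2$ norm $\lesssim\varepsilon M^{-1/2}$. Divide by $q\varepsilon^2$ and use $M\asymp N\varepsilon$. ∎

### A.5. The three-halves law

A sequence has at most one expansion into combs.

**Lemma A.6 (uniqueness of combs).** *Suppose that $\sum_\beta p_\beta(h)\beta^h=0$ for all $h\ge1$. Let the $\beta$ be distinct, non-zero, and confined to finitely many circles about the origin. Let the $p_\beta$ be polynomials of bounded degree with absolutely summable coefficients. Then every $p_\beta$ is zero.*

*Proof.* Otherwise, among the non-zero terms of largest $|\beta|$, choose one, $\beta_0$, of largest degree $d$. Divide by $h^d\beta_0^h$ and take the Cesàro mean over $h$. By dominated convergence, the limit is the leading coefficient of $p_{\beta_0}$, a contradiction. ∎

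For two systems, let $N_*(\varepsilon)$ be the least $N$ at which some test has error probabilities summing to at most $1/2$.

**Theorem A.7 (blind detection).** *Let $\mathcal S$ have dimension $n$ and be stable at a Diophantine frequency $\omega$. Suppose that it has a full comb and a visible clock, and that $d\rho_l/d\omega\notin\mathrm i\mathbb Z$ for some $l$. Let $\mathcal N$ be a compact family of stable observational systems of dimension at most $n$, driven by the same clock.*

*For small $\varepsilon$, there is a test of $\mathcal S$ against $\mathcal N$, based on a blind record, whose error probabilities are uniformly $\lesssim\varepsilon+(N\varepsilon^3)^{-1}$. For $\mathcal S$ and any observational system Floquet equivalent to it, $N_*(\varepsilon)\asymp\varepsilon^{-3}$.*

*Idea of the proof.* The estimator measures how fast each tooth moves under detuning. The teeth of an observational system can only rotate, and only at integer rates.

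*Proof.* Choose a probe with $R_*\ne0$ for $\mathcal S$. To each system attach the quantities
$$
|R_*|^2,\qquad\gamma_h,\qquad|R_*|^2\partial_\omega\gamma_h\qquad(h\ge1). \tag{A.12}
$$
Suppose that some $\mathcal S^0\in\mathcal N$ has the same values as $\mathcal S$. It then has the same $\gamma_h$ and $\partial_\omega\gamma_h$. Apart from base-state terms on the unit circle, its autocovariance is
$$
\sum_j\hat C_j^0\,e^{hA^0}\,\hat G^0_{-j}(\omega)\,e^{\mathrm ij\omega h}.
$$
By Lemma A.6, each of the $n$ disjoint combs of $\mathcal S$ equals $\{e^{\lambda+\mathrm ij\omega}\}_j$ for an eigenvalue $\lambda$ of $A^0$. Since $A^0$ has dimension at most $n$, there is exactly one eigenvalue for each comb, and it is simple. Each tooth $\beta_{l,j}$ is thus $e^{\lambda+\mathrm ij'\omega}$ for exactly one pair $(\lambda,j')$.

Take a tooth whose coefficient $Y$ in (2.6) is not zero. The coefficient of $h\beta_{l,j}^h$ in $\partial_\omega\gamma_h$ is $(d\rho_l/d\omega+\mathrm ij)Y$ for $\mathcal S$, and $\mathrm ij'Y$ for $\mathcal S^0$. Lemma A.6 gives $d\rho_l/d\omega\in\mathrm i\mathbb Z$ for every $l$, contrary to the hypothesis.

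The quantities (A.12) depend continuously on the system. By compactness, finitely many of them separate $\mathcal S$ from all of $\mathcal N$ by a distance $\delta>0$. Lemma A.4(a) and Proposition A.5 estimate them with $L^2$ error $\lesssim\varepsilon^{1/2}+(N\varepsilon^3)^{-1/2}$, uniformly over $\mathcal N\cup\{\mathcal S\}$. Decide for $\mathcal S$ when the estimates lie within $\delta/2$ of its values. Chebyshev's inequality gives the error bound, which is trivial when $N<8\tau$.

Taking a single equivalent system for $\mathcal N$ gives $N_*\lesssim\varepsilon^{-3}$. Theorem A.3(b) gives the reverse inequality. ∎

### A.6. Classification with a reference

A reference gives access to the response to a detuning that lasts one sampling interval. That response detects every non-constant transformation.

**Theorem A.8 (the three record lengths).** *Let $\mathcal S^0$ be stable at a Diophantine frequency and have a full comb. Let $\mathcal S^1$ be related to it by (2.4), with $P$ not constant. For records with a reference, as $\varepsilon\to0$,*
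$$
N_*(\varepsilon)\asymp
\begin{cases}
\varepsilon^{-2},&\sigma=0,\\
\varepsilon^{-3},&\sigma>0\text{ and some }V_h\not\equiv0,\\
\varepsilon^{-4},&\sigma>0\text{ and all }V_h\equiv0.
\end{cases}
$$

*Proof.* The lower bounds are Theorem A.3.

In the second case, choose a non-zero Fourier coefficient $j$ of an entry of some $V_h$. For the real or the imaginary part $F$ of that entry of $r_0^{[-j]}\nu_0\nu_{-h}^\top$, the two systems have different values of $\partial_\omega\hat f_0$. Apply Proposition A.5 with $R=r_0$, $q=1$, and $R_*=1$.

For the other two cases, let $v(t)=\min(t_+,1)$ and $\Delta=K^1-K^0$. Use the notation of Section 2.3 for $\mathcal S^0$, and put $H=P_0^{-1}P^{-1}P'P_0$. For $k\ge1$ and $h\ge0$, equation (2.5) and variation of constants give, at the path $\varphi+\omega t$,
$$
D_v\Delta_{k,-h}(\varphi)=-\sum_{l,l'}\psi_l(\varphi+\omega k)\,e^{\rho_lk}\;Y_{ll'}(\varphi)\;e^{\rho_{l'}h}\,g_{l'}(\varphi-\omega h),
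$$
where
$$
Y_{ll'}(\varphi)=\int_0^1e^{(\rho_{l'}-\rho_l)u}H_{ll'}(\varphi+\omega u)\,du.
$$

Suppose that this derivative vanished for all $k,h,\varphi$. Since the comb is full, Lemma A.6, applied in $k$ and then in $h$, would give $Y_{ll'}\equiv0$ for all $l,l'$. The $j$-th Fourier coefficient of $Y_{ll'}$ is that of $H_{ll'}$ multiplied by
$$
\int_0^1e^{(\rho_{l'}-\rho_l+\mathrm ij\omega)u}\,du.
$$
This factor is one if $l=l'$ and $j=0$. Otherwise it is non-zero because $\beta_{l',j}\ne\beta_{l,0}$. We would obtain $H=0$, and $P$ would be constant.

We may therefore fix $k$, $h$, and an entry of $D_v\Delta_{k,-h}$ whose $j$-th Fourier coefficient $a$ is not zero. Let $F$ be that entry of
$$
\bigl(e^{-\mathrm i\omega}r_1r_0^{[-j-1]}-r_0^{[-j]}\bigr)\,\nu_k\nu_{-h}^\top.
$$
The prefactor has conditional mean $(e^{\mathrm i\varepsilon W_1}-1)e^{-\mathrm ij\theta_0}$. Expand $\Delta_{k,-h}$ about the path $\theta_0+\omega t$ by (A.6), and use $\mathbb E\,W_1W_t=v(t)$. The means of $F$ under the two systems then satisfy
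$$
\mathbb E^1F-\mathbb E^0F=\mathrm ia\varepsilon^2+O(\varepsilon^3). \tag{A.13}
$$

Estimate $\mathbb EF$ by averaging $F_s^{(0)}$ over all cells. By Lemma A.4(a), (b) and the orthogonality of martingale differences, the $L^2$ error is $\lesssim\varepsilon^3+N^{-1/2}$. Comparison with (A.13) gives $N_*\lesssim\varepsilon^{-4}$.

If $\sigma=0$, the prefactor is a function of the clock and is itself $O(\varepsilon)$. The Wick bound in Lemma A.4(a) then gains a factor $\varepsilon$ and becomes $O(\varepsilon^{3/2})$. The conditional mean of the translate of $F$ by $t$ samples is $\varepsilon(W_{t+1}-W_t)$ times a bounded function of $\theta_t$, plus $O(\varepsilon^2)$. These leading terms are orthogonal for different integers $t$. Hence $\|F_s^{(0)}\|_2\lesssim\varepsilon^{3/2}$, and the error of the average improves to $\varepsilon^3+\varepsilon N^{-1/2}$. Comparison with (A.13) gives $N_*\lesssim\varepsilon^{-2}$. ∎
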